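\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{The Exact Approximation Ratio of Gradient Methods\\ for Agnostic Learning of a Single Neuron}
\author{Claude}
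\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a single neuron can be learned agnostically by optimizing its square loss, when the distribution is only assumed to be bounded and the slopes of the activation lie in $[\gamma,L]$. Writing $\kappa=L/\gamma$, Frei, Cao and Gu proved that gradient descent reaches population risk $(12\kappa^3+2)\opt+\eps$. We show that the best possible factor is exactly $(\kappa+\kappa^{-1})^2/4$. Gradient descent comes arbitrarily close to this factor with dimension-free sample complexity and runtime, and a three-point distribution shows that it does no better for the leaky ReLU. Our main result is that changing the optimizer does not help. For a leaky ReLU with a fixed bias, no randomized algorithm beats the factor using $\exp(d^{0.9})$ values and gradients of the square loss, queried anywhere in a ball of constant radius to any inverse polynomial accuracy. GLMtron, whose update differs only by omitting the derivative of the activation, achieves $(\kappa+1)^2/(4\kappa)$. Thus gradient descent has the best approximation ratio among black-box methods for the square loss, and all such methods are quadratically worse than GLMtron.
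\end{abstract}

\section{Introduction}
Let $\calD$ be a distribution over $(x,y)\in\R^d\times\R$ and let $\sigma:\R\to\R$ be an activation function. The population risk of the neuron with weights $w$, and the risk we compete with, are
\begin{equation}
F(w):=\tfrac12\,\E_{(x,y)\sim\calD}\big[(\sigma(w^\top x)-y)^2\big],\qquad \opt:=\min_{\norm w\le1}F(w),
\end{equation}
where $\norm\cdot$ is the Euclidean norm. In the agnostic setting the labels are arbitrary. An algorithm has \emph{approximation ratio} $C$ if it reaches risk $C\cdot\opt+\eps$ for every bounded distribution and every $\eps>0$.

Suppose the slopes of $\sigma$ lie in $[\gamma,L]$ with $\gamma>0$, and let $\kappa=L/\gamma$. \citet[Theorem 3.3]{fcg} showed that gradient descent on the empirical square loss has ratio $12\kappa^3+2$, although this loss is nonconvex. They asked whether the guarantee can be improved or whether some distribution prevents it, and they left open whether gradient descent reaches $\opt+\eps$. They also compared gradient descent with GLMtron \citep{kakade}, which drops the factor $\sigma'(w^\top x)$ from the gradient. In the noisy teacher setting, they argued informally that this factor should have little effect, since it stays within $[\gamma,L]$.

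We determine what the factor costs in the agnostic setting, and we show that the cost comes from the square loss rather than from the optimizer. All of our results involve the Kantorovich constant
\begin{equation}
\rho(K):=\frac{(K+1)^2}{4K},\qquad\text{so that}\qquad \rho(\kappa^2)=\frac{(\kappa+\kappa^{-1})^2}{4}.
\end{equation}
We make three contributions.
\begin{enumerate}[1)]
\item \textbf{Upper bound} (Theorem \ref{thm:upper}). For every $\delta>0$, gradient descent has ratio $(1+\delta)\rho(\kappa^2)$, with $O(\eps^{-2})$ samples and $O(\eps^{-1})$ iterations in any dimension. The same proof gives $(1+\delta)\rho(\kappa)$ for GLMtron.

\item \textbf{Lower bound for gradient descent} (Theorem \ref{thm:example}). For the leaky ReLU, there is a distribution on three points for which every iterate has risk at least $(\rho(\kappa^2)-\delta)\opt$, with $\opt>0$. So the constant is exact for every $\kappa>1$.

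\item \textbf{Lower bound for all black-box methods} (Theorem \ref{thm:blackbox}). For a leaky ReLU with a fixed bias, no algorithm has ratio below $\rho(\kappa^2)$ if it sees only values and gradients of $F$ on a ball of constant radius, to inverse polynomial accuracy. This holds even with $\exp(d^{0.9})$ adaptive, randomized queries. It covers arbitrary step sizes, momentum, line search, quasi-Newton updates, regularization, perturbations and restarts.
\end{enumerate}
For the common choice of slopes $0.01$ and $1$, the earlier guarantee for gradient descent is about $1.2\times10^7$. The true ratio is about $2500.5$, while that of GLMtron is at most about $25.5$.

\section{Related work}
We summarize the closest results here and compare with them further after each theorem. Table \ref{table} collects the ratios.

\noindent\textbf{Agnostic guarantees:} GLMtron is gradient descent on the convex \emph{matching loss} of \citet{auer}. \citet{ggks} showed that minimizing the matching loss gives ratio $\kappa$ for bi-Lipschitz activations. For gradient descent on the square loss under arbitrary bounded distributions, we know of no earlier improvement on \citet{fcg}. Under distributional assumptions, \citet{dktz} and \citet{atv} obtained constant ratios for gradient descent, including for the ReLU.

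\noindent\textbf{Failure of gradient descent:} The square loss of a single neuron can have exponentially many local minima \citep{auer}. Gradient descent can fail to learn a ReLU even without label noise \citep{ys,vys}, and \citet{lai} give a two-sample ReLU example in which it stops at a spurious minimum. \citet{dktz} construct bad local minima for the ramp activation under Gaussian inputs. The ReLU and the ramp have flat pieces, and none of these works determines the ratio for finite $\kappa$.

\noindent\textbf{Lower bounds for classes of algorithms:} Statistical query lower bounds rule out risk $\opt+\eps$ in fully polynomial time under Gaussian inputs \citep{ggk,dkpz}. Constant ratios are ruled out for the ReLU and the sigmoid in the distribution-free setting \citep{dkmr}, and for correlational queries and arbitrarily biased ReLUs under Gaussian inputs \citep{gv}. GLMtron can be run in each of these models, so none of them can yield a lower bound above $\rho(\kappa)$. Our lower bound is specific to the square loss.

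\noindent\textbf{Oracle complexity:} Hiding a direction from a first-order oracle goes back to \citet{ny}. \citet{sv} used this idea against inexact value oracles, and \citet{shamir} used inexact gradient oracles to prove lower bounds for learning. Cancelling low-order terms along a hidden direction is analogous to the moment matching of \citet{dks}. \citet{guille} showed that gradient descent has the optimal rate on an abstract class of nonconvex functions. The difficulty in our setting is that the hard function must be the risk of one fixed neuron under an actual distribution.

\begin{table}[t]
\centering
\caption{Approximation ratios for bounded distributions, up to an arbitrarily small $\delta$}
\label{table}
\begin{tabular}{llll}
\toprule
Algorithm & Earlier upper bound & Our upper bound & Our lower bound\\
\midrule
Gradient descent on the square loss & $12\kappa^3+2$ & $\rho(\kappa^2)$ & $\rho(\kappa^2)$\\
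Best black-box method for it & --- & $\rho(\kappa^2)$ & $\rho(\kappa^2)$\\
GLMtron / matching loss & $\kappa$ & $\rho(\kappa)$ & ---\\
\bottomrule
\end{tabular}
\end{table}

\section{Gradient descent setting}
Given i.i.d.\ samples $(x_i,y_i)_{i=1}^n$ from $\calD$, let $\widehat F$ be the risk under their empirical distribution. Gradient descent is the iteration
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\frac\eta n\sum_{i=1}^n\big(\sigma(w_t^\top x_i)-y_i\big)\sigma'(w_t^\top x_i)\,x_i .
\end{equation}
By GLMtron we mean \eqref{eq:gd} with $\sigma'$ replaced by the constant $L$.

\begin{assumption}\label{ass}
Almost surely, $\norm x\le B$ and $|y|\le B_Y$. All difference quotients of $\sigma$ on $[-2B,2B]$ lie in $[\gamma,L]$, where $\gamma>0$. At points of nondifferentiability, $\sigma'$ denotes any fixed value in $[\gamma,L]$. We write $\kappa=L/\gamma$.
\end{assumption}

\begin{theorem}\label{thm:upper}
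Suppose Assumption \ref{ass} holds, and let $A=|\sigma(0)|+2LB+B_Y$. Fix $\delta,\beta\in(0,1)$, $\eps>0$ and a step size $\eta\le\delta/(16\kappa L^2B^2)$. With probability at least $1-\beta$, gradient descent started at the origin has an iterate $w_t$, with $t<\lceil\kappa/(\eta\eps)\rceil$, such that
\[
F(w_t)\le(1+\delta)\rho(\kappa^2)\,\opt+\eps+O\Big(\kappa^2A^2\sqrt{\log(2/\beta)/n}\Big).
\]
The same holds for GLMtron with $\rho(\kappa)$ in place of $\rho(\kappa^2)$.
\end{theorem}

Our lower bounds use the leaky ReLU, normalized so that $\gamma=1$ and $L=\kappa>1$:
\[
\phi(t):=\max(t,\kappa t).
\]

\begin{theorem}\label{thm:example}
Let $\sigma=\phi$ and $\delta\in(0,1)$. There are a constant $c>0$ and a distribution on three points of $\R^2\times\R$, with $B=3\sqrt2\,\kappa$ and $\opt>0$, such that the following holds with probability at least $1-6e^{-cn}$. For every initialization with $\norm{w_0}\le1/12$ and all step sizes $0<\eta_t\le(LB)^{-2}$, gradient descent satisfies
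\[
F(w_t)\ge(\rho(\kappa^2)-\delta)\,\opt\qquad\text{for every }t\ge0.
\]
\end{theorem}

Theorem \ref{thm:example} covers the initialization and step sizes of \citet{fcg}, and it allows any stopping rule. In particular, gradient descent does not reach $\opt+\eps$. Since $\phi$ is positively homogeneous, we may divide $x$ and $y$ by $B$ to obtain an example in the unit ball.

\subsection{Upper bound}
As in \citet{kakade} and \citet{fcg}, we track the distance to a comparator $v$. The gain comes from comparing $F(w)$ with $F(v)$ directly, without an auxiliary loss. We do this through a pointwise form of the inequality of \citet{kantorovich}.

\begin{fact}\label{fact}
Let $0<\lambda_-\le\lambda\le\lambda_+$, $\rho=\rho(\lambda_+/\lambda_-)$ and $c=\lambda_-\lambda_+/(\lambda_-+\lambda_+)$. For all $e,\xi\in\R$,
\[
\lambda\,e(e-\xi)\ge c\,(e^2-\rho\,\xi^2).
\]
\end{fact}
\begin{proof}
The difference of the two sides is $(\lambda-c)e^2-\lambda e\xi+c\rho\,\xi^2$. Since $4c\rho=\lambda_-+\lambda_+>0$, we have $4(\lambda-c)c\rho-\lambda^2=(\lambda-\lambda_-)(\lambda_+-\lambda)\ge0$. So the form is positive semidefinite.
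\end{proof}

The next lemma holds for any distribution, including an empirical one. It allows errors in the updates so that we can reuse it in Section \ref{sec:blackbox}.

\begin{lemma}\label{lem:descent}
Suppose Assumption \ref{ass} holds, $\norm v\le1$, and $\delta,\eps,\eta$ are as in Theorem \ref{thm:upper}. Let $\psi:[-2B,2B]\to[0,L]$ and $\lambda_+\ge\lambda_-\ge1/\kappa$ satisfy
\begin{equation}\label{eq:distortion}
\lambda_-\le\frac{\psi(a)(a-b)}{\sigma(a)-\sigma(b)}\le\lambda_+\qquad\text{whenever }|b|\le B\text{ and }0<|a-b|\le B.
\end{equation}
Put $g(w)=\E[(\sigma(w^\top x)-y)\psi(w^\top x)x]$ and $\rho=\rho(\lambda_+/\lambda_-)$. Let $w_0=0$ and $w_{t+1}=w_t-\eta g_t$, where $\norm{g_t-g(w_t)}\le\tau\le\min\{\eps/(8\kappa),1/\eta\}$ whenever $\norm{w_t}\le2$. Then for some $t<\lceil\kappa/(\eta\eps)\rceil$,
\[
F(w_t)\le(1+\delta)\rho F(v)+\eps,\qquad\text{and}\qquad\norm{w_i-v}\le1\ \text{ for all }i\le t.
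\]
\end{lemma}
\begin{proof}
Suppose $\norm{w_t-v}\le1$ and $F(w_t)>(1+\delta)\rho F(v)+\eps$. Then $D:=F(w_t)-\rho F(v)$ satisfies $D>\eps$ and $D\ge\delta F(w_t)/2$.

Write $e=\sigma(w_t^\top x)-y$ and $\xi=\sigma(v^\top x)-y$. By \eqref{eq:distortion}, $\psi(w_t^\top x)(w_t-v)^\top x=\lambda(e-\xi)$ for some $\lambda\in[\lambda_-,\lambda_+]$ depending on $x$. In Fact \ref{fact} we have $c\ge\lambda_-/2\ge1/(2\kappa)$, so
\[
\langle g(w_t),w_t-v\rangle=\E[\lambda e(e-\xi)]\ge2cD\ge D/\kappa .
\]
Jensen's inequality gives $\norm{g(w_t)}^2\le2L^2B^2F(w_t)$. Therefore
\begin{align*}
\norm{w_t-v}^2-\norm{w_{t+1}-v}^2&\ge\eta\Big(\frac{2D}\kappa-4\eta L^2B^2F(w_t)-2\tau-2\eta\tau^2\Big)\\
&\ge\eta\Big(\frac{2D}\kappa-\frac{\delta F(w_t)}{4\kappa}-\frac{\eps}{2\kappa}\Big)\ge\frac{\eta D}\kappa>\frac{\eta\eps}\kappa .
\end{align*}
In particular $\norm{w_{t+1}-v}\le1$. Since $\norm{w_0-v}^2\le1$, such a decrease cannot occur at each of the first $\lceil\kappa/(\eta\eps)\rceil$ steps.
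\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition \eqref{eq:distortion} holds with $[\lambda_-,\lambda_+]=[1/\kappa,\kappa]$ for $\psi=\sigma'$, and with $[1,\kappa]$ for $\psi\equiv L$. Apply Lemma \ref{lem:descent} to the empirical distribution, with $\tau=0$ and with $v$ attaining $\opt$. We obtain an iterate with $\norm{w_t}\le2$ and $\widehat F(w_t)\le(1+\delta)\rho\widehat F(v)+\eps$.

On the ball of radius $2$, the loss is at most $A^2/2$ and is $AL$-Lipschitz in $w^\top x$. The standard Rademacher bound for linear classes \citep[Theorem 26.5 and Lemmas 26.9, 26.10]{ssbd} gives $\sup_{\norm w\le2}|\widehat F(w)-F(w)|=O(A^2\sqrt{\log(2/\beta)/n})$ with probability at least $1-\beta$. Apply this at $w_t$ and at $v$, and use $\rho\le\kappa^2$.
\end{proof}

\begin{remark}
The sigmoid and the softplus satisfy $|\sigma''|\le\sigma'$. For these activations and $|a-b|\le B$, the difference quotient lies between $\sigma'(a)(1-e^{-B})/B$ and $\sigma'(a)(e^B-1)/B$. We may therefore take $\lambda_+/\lambda_-\le e^B$, and gradient descent has ratio $(1+\delta)\cosh^2(B/2)$. For the sigmoid, the bound $12\kappa^3+2$ is of order $e^{6B}$.
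\end{remark}

\subsection{Lower bound}
Fact \ref{fact} can be tight only at $\lambda=\lambda_\pm$. This suggests using two noisy examples. One pulls towards the optimum but sits on the shallow piece of $\phi$, and the other pulls away from it and sits on the steep piece. A third, noiseless example steers gradient descent into this position.

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $h=1/(48\kappa^2)$ and $p^*=\kappa^2/(1+\kappa^2)$, and take $p\in(1/2,p^*)$. The examples
\[
\big(3(1,0),\ \kappa\big),\qquad\big(3(-1,1),\ 1\big),\qquad\big(3\kappa(1,-1),\ 1\big)
\]
have probabilities $1-h$, $hp$ and $h(1-p)$. In the coordinates $(a,s)=3w$ and $r=s-a$,
\[
F=\tfrac{1-h}2(\phi(a)-\kappa)^2+hf(r),\qquad f(r)=\tfrac p2(\phi(r)-1)^2+\tfrac{1-p}2(\phi(-\kappa r)-1)^2 .
\]
The function $f$ is positive, so $\opt>0$. The point with $a=1$ and $r=(2p-1)/\kappa$ has $\norm w\le1$, and it shows that $\opt\le2hp(1-p)$. For $r\le0$,
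\[
f(r)=\frac{1-\Lambda b^2}2+\frac\Lambda2(r+b)^2,\qquad\Lambda=p+(1-p)\kappa^4,\qquad b=\frac{(1-p)\kappa^2-p}{\Lambda}>0.
\]
As $p\uparrow p^*$, we have $b\to0$ and $1/(4p(1-p))\to\rho(\kappa^2)$. Fix $p$ such that $(1-\Lambda b^2)/(4p(1-p))\ge\rho(\kappa^2)-\delta$. It now suffices to show that every iterate has $r<0$ or $a\le3/8$. In the first case $F\ge h(1-\Lambda b^2)/2$. In the second, $F\ge\frac{1-h}2(5/8)^2\ge h/2$.

The empirical risk has the same form as $F$, with parameters $\hat h,\hat p$ and corresponding $\hat f,\hat\Lambda,\hat b$. By Hoeffding's inequality for the three frequencies, with probability at least $1-6e^{-cn}$ we have $0<\hat h\le2h$ and $\hat p<p^*$, and hence $\hat b>0$. Work on this event, and put $H=(1-\hat h)\kappa^2$ and $J=\hat h\hat\Lambda$. In the new coordinates the step size is $\alpha=9\eta_t\le1/(2\kappa^2)$, so $\alpha H\le1/2$ and $2\alpha J<1$. One step reads
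\[
a^+=a-\alpha\theta(a)(a-1)+\alpha\hat h\hat f'(r),\qquad s^+=s-\alpha\hat h\hat f'(r),
\]
where $\theta(a)\in[1-\hat h,H]$, and $\theta(a)=H$ for $a>0$. Consider the regions
\[
\Omega_0=\{r\ge0,\ a\ge-\tfrac14,\ 5s-a\le\tfrac32\},\qquad\Omega_1=\{r<0,\ a-1\le2J\hat b/H\}.
\]
Initially $|a|,|s|\le1/4$, so we start in $\Omega_0\cup\Omega_1$. We show that this union is invariant.

In $\Omega_0$ we have $4a\le5s-a\le3/2$. Hence $a\le3/8$, $s\le3/8$ and $0\le r\le1$. It follows that $|\hat h\hat f'(r)|\le2\kappa^2\hat h\le1/12$ and $\theta(a)(1-a)\ge1/2$. So $a^+-a\ge5\alpha/12$ and $s^+-s\le\alpha/12$, which preserves the last two conditions defining $\Omega_0$. Also $a^+\le a+(1-a)/2+1/24<1$. The next iterate is therefore in $\Omega_0$ if $r^+\ge0$, and in $\Omega_1$ otherwise.

In $\Omega_1$ we have $\hat h\hat f'(r)=J(r+\hat b)$ and $\theta(a)(a-1)\le2J\hat b$. Hence
\begin{align*}
r^+&=(1-2\alpha J)r+\alpha\big(\theta(a)(a-1)-2J\hat b\big)<0,\\
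a^+-1&=(1-\alpha\theta(a))(a-1)+\alpha J(r+\hat b)\le(1-\alpha H)\frac{2J\hat b}H+\alpha J\hat b\le\frac{2J\hat b}H.
\end{align*}
So the iterates never leave $\Omega_1$. Since $a\le3/8$ on $\Omega_0$ and $r<0$ on $\Omega_1$, the theorem follows.
\end{proof}

\section{Black-box setting}\label{sec:blackbox}
The local minimum in Theorem \ref{thm:example} is shallow, and a perturbation or a line search could escape it. One might hope that a better optimizer for the square loss would match GLMtron. We now rule this out. Throughout, $\nabla F(w)$ means $\E[(\sigma(w^\top x)-y)\sigma'(w^\top x)x]$.

\begin{definition}
An \emph{oracle of tolerance $\tau$} answers a query $w$ with a number within $\tau$ of $F(w)$ and a vector within Euclidean distance $\tau$ of $\nabla F(w)$. A \emph{black-box method of radius $R$} is a randomized algorithm that accesses $\calD$ only through such an oracle, and whose queries and output have norm at most $R$. It knows $\sigma$ and has unlimited computation.
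\end{definition}

\begin{theorem}\label{thm:blackbox}
Let $\kappa>1$ and $\sigma(t)=\phi(t-1)$. For every $\delta\in(0,1)$, $R\ge2$ and integer $k\ge1$, there are constants $B,c,d_0>0$ such that the following holds for all $d\ge d_0$. For every black-box method of radius $R$ that makes at most $\exp(d^{0.9})$ queries, there are a distribution on $\R^d\times\R$ with $\norm x,|y|\le B$ and an oracle of tolerance $d^{-k}$ for which the output $\widehat w$ satisfies
\[
F(\widehat w)\ge(\rho(\kappa^2)-\delta)\,\opt+c/d
\]
with probability at least $1-\exp(-d^{0.9})$.
\end{theorem}

Consider a method whose number of queries and inverse tolerance are polynomial in $d$, $B$ and $1/\eps$. Taking $\eps=d^{-2}$ and $k$ large shows that its ratio is at least $\rho(\kappa^2)$. Gradient descent matches this within the same model. Run it with tolerance $\tau$ as in Lemma \ref{lem:descent}, stop if it leaves the ball of radius $2$, and return the iterate with the smallest reported value. The output has risk at most $(1+\delta)\rho(\kappa^2)\opt+\eps+2\tau$.

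Unlike the lower bounds of \citet{dkmr} and \citet{gv}, Theorem \ref{thm:blackbox} concerns distributions on which GLMtron does well. By Lemma \ref{lem:descent}, inexact access to $\E[(\sigma(w^\top x)-y)x]$ gives ratio $(1+\delta)\rho(\kappa)$. Inserting $\sigma'(w^\top x)$ into this expectation loses information that $\exp(d^{0.9})$ queries cannot recover.

\begin{remark}\label{rem:bias}
The bias in Theorem \ref{thm:blackbox} cannot be removed. For $\sigma=\phi$, homogeneity gives
\[
\E[(\phi\phi')(w^\top x)x]=2\big(\nabla F(w)-\nabla F(w/2)\big),\qquad\E[yx]=-\nabla F(0)/\phi'(0).
\]
Checking $t=\pm1$ also shows that
\[
(\kappa+1)(\kappa^2+1)\,\phi(t)=(\kappa^2+\kappa+1)\,(\phi\phi')(t)-\kappa\,(\phi\phi')(-t).
\]
So the GLMtron update at $w$ is a fixed linear combination of the gradients at $0$, $\pm w$ and $\pm w/2$. Moving the kink away from the origin therefore raises the best black-box ratio from at most $\rho(\kappa)$ to exactly $\rho(\kappa^2)$.
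\end{remark}

In the rest of this section $\sigma(t)=\phi(t-1)$. The proof rests on a two-dimensional example with scalar features $(x,z)$ and weights $(a,s)$. For a finite positive measure $P$ on triples $(x,z,y)$, define
\[
\calE(a,s)=\int(\sigma(ax+sz)-y)^2\,dP,\qquad q=\int z^2\,dP,\qquad\calR(a,s)=\calE(a,s)-\calE(a,0)-qs^2 .
\]

\begin{proposition}\label{prop:planar}
For every $\delta\in(0,1)$, $R_0\ge2$ and integer $m\ge2$, there is a finite, compactly supported positive measure $P$ with $q>0$ such that:
\begin{enumerate}[(a)]
\item $\inf_{a\in\R}\calE(a,0)>(\rho(\kappa^2)-\delta)\,\calE(1,1)$;
\item $\calR$ is smooth on a strip $\R\times(-s_0,s_0)$, and $\partial_s^j\calR(a,0)=0$ for all $a\le R_0$ and $0\le j\le m$.
\end{enumerate}
Apart from an atom at $(1,0,0)$, the $x$-marginal of $P$ has a density.
\end{proposition}

Part (a) says that every point with $s=0$ is bad. Part (b) says that near these points the weight $s$ appears only to incur the penalty $qs^2$, so we can hide it among many useless weights with the same penalty.

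It is essential that (b) holds for a whole range of $a$. The bad point cannot be the origin, because the gradient there is a multiple of the GLMtron update. If the origin is stationary, Fact \ref{fact} gives $F(0)\le\rho(\kappa)\opt$. So we need the extra weight $a$, and the algorithm may query any value of it.

\subsection{A criterion for flatness}
A \emph{layer} $(z,f,y)$ consists of a height $z\in\R$, a nonnegative density $f\in C_c^\infty(0,2)$, and a bounded label function $y(\cdot)$ such that $yf\in C_c^\infty(0,2)$. It stands for the image of $f(x)\,dx$ under $x\mapsto(x,z,y(x))$. For a finite sum of layers, define the functions
\[
\mu_j=\sum_{\text{layers}}z^jf,\qquad\nu_j=\sum_{\text{layers}}z^jyf .
\]
Define also the linear operators
\[
(T_jf)(x)=(\kappa+1)\,x^{j-3}\int_x^\infty\xi^{2-j}f(\xi)\,d\xi,\qquad x>0.
\]
The following lemma turns part (b) into linear equations for the labels.

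\begin{lemma}\label{lem:flat}
A finite sum of layers satisfies Proposition \ref{prop:planar}(b) if
\begin{equation}\label{eq:criterion}
\int x\mu_1=\int\mu_1=\int\nu_1=0,\qquad\text{and}\qquad\nu_j=T_j\mu_j\ \text{ on }[1/R_0,\infty)\ \text{ for }1\le j\le m.
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi(t)=\max(t-1,0)$. Considering $t\le1$ and $t>1$ separately gives the identities
\begin{align}
(\sigma(t)-y)^2&=(t-1-y)^2+(\kappa-1)\big[(\kappa+1)\pi(t)^2-2y\,\pi(t)\big],\label{eq:split}\\
\pi(t)^2&=2\int_0^1\pi(\lambda t)\,\lambda^{-3}\,d\lambda .\label{eq:dilate}
\end{align}
Put $t=ax+sz$. The first term of \eqref{eq:split} contributes
\[
qs^2+2s\Big(a\int x\mu_1-\int\mu_1-\int\nu_1\Big)=qs^2
\]
to $\calE(a,s)-\calE(a,0)$. So $\calR(a,s)=(\kappa-1)(K(a,s)-K(a,0))$, where $K$ is the $P$-integral of the bracket in \eqref{eq:split}. Choose $s_0>0$ with $s_0|z|\le1/4$ for every layer. Then $K(a,s)=0$ whenever $a\le1/4$ and $|s|<s_0$.

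Now let $a>0$ and $u<1$. For $f$ smooth on $(0,\infty)$ and zero on $[2,\infty)$, put
\[
U_a[f](u)=\int\pi(ax+u)f(x)\,dx=a\int_{(1-u)/a}^\infty\Big(x-\frac{1-u}a\Big)f(x)\,dx .
\]
This is smooth in $(a,u)$, and so is the analogous integral of $\pi^2$. Hence $K$ is smooth on the whole strip. Let $D_{a,j}[f]$ be the $j$th derivative of $U_a[f]$ at $u=0$. It is linear in $f$. If $f=0$ on $[1/a,\infty)$, then $U_a[f](u)=0$ for all $u\le0$, and so $D_{a,j}[f]=0$.

For a single layer $(z,f,y)$,
\[
\partial_s^j\Big|_{s=0}\int y(x)\,\pi(ax+sz)f(x)\,dx=z^jD_{a,j}[yf].
\]
By \eqref{eq:dilate} and a rescaling of $x$,
\[
\int\pi(ax+sz)^2f(x)\,dx=2\int_0^1\lambda^{-4}\,U_a[f(\cdot/\lambda)](\lambda sz)\,d\lambda .
\]
For $|s|<s_0$ the integrand vanishes when $\lambda\le1/(2a+1)$, so we may differentiate under the integral. The $j$th derivative at $s=0$ is
\[
2z^jD_{a,j}\Big[\int_0^1\lambda^{j-4}f(\cdot/\lambda)\,d\lambda\Big]=\frac{2z^j}{\kappa+1}\,D_{a,j}[T_jf],
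\]
where we substituted $\xi=x/\lambda$. Summing over the layers gives
\[
\partial_s^jK(a,0)=2D_{a,j}[T_j\mu_j-\nu_j].
\]
By \eqref{eq:criterion}, this is zero for $0<a\le R_0$ and $1\le j\le m$.
\end{proof}

\subsection{The first-order equation}
At the weights $(1,0)$, the function $\nu_1-\sigma\mu_1=\sum z\,(y-\sigma(x))f$ measures how strongly the examples with feature $x$ favor increasing $s$. The gradient weights this function by $\sigma'(x)$, which is $1$ for $x<1$ and $\kappa$ for $x>1$. So at a stationary point its positive part can outweigh its negative part by a factor of at most $\kappa$. The next lemma shows that the much stronger equation $\nu_1=T_1\mu_1$ still allows us to approach this factor. Let $I=(\frac12,1)\cup(1,\frac32)$, and note that $\sigma$ is smooth on $I$.

\begin{lemma}\label{lem:first}
There are $\mu,\nu,r_+,r_-\in C_c^\infty(I)$ with $r_\pm\ge0$ such that
\[
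\int x\mu=\int\mu=\int\nu=0,\qquad\nu=T_1\mu\ \text{ on }(0,\infty),\qquad\nu-\sigma\mu=r_+-r_-,
\]
and such that $\int r_+/\int r_-$ is as close to $\kappa$ as we wish.
\end{lemma}
\begin{proof}
Choose $\chi\in C_c^\infty(0,\frac12)$ with $0\le\chi\le1$ and $\int|\chi'|\le2$. The number $\ell=\int\chi(t)\,dt/t$ can be made arbitrarily large. Define
\[
\Gamma(x)=\int_{|x-1|}^\infty\frac{\chi(t)}t\,dt,\qquad\mu=-(x\Gamma)'',\qquad\nu=(\kappa+1)\Gamma'.
\]
The function $\Gamma$ is smooth, constant near $1$, and compactly supported in $(\frac12,\frac32)$. So $\mu,\nu\in C_c^\infty(I)$, and the three integrals vanish. Integration by parts gives $\int_x^\infty\xi\mu(\xi)\,d\xi=x(x\Gamma)'-x\Gamma=x^2\Gamma'$, that is, $T_1\mu=\nu$.

Write $x=1+u$, and evaluate $\chi$ and $\chi'$ at $|u|$. Then $\Gamma'=-\chi/u$, $\Gamma''=\chi/u^2-\chi'/|u|$ and $\sigma(x)=\phi'(u)u$. Substituting,
\[
\nu-\sigma\mu=-\big(\kappa+1-\phi'(u)\big)\frac\chi u\;-\;\phi'(u)\big[(1+u)\,\mathrm{sgn}(u)\,\chi'+\chi\big].
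\]
The first term equals $\kappa\chi/|u|$ for $u<0$ and $-\chi/|u|$ for $u>0$. Its positive and negative parts are smooth and have integrals $\kappa\ell$ and $\ell$.

The second term, call it $r_0$, lies in $C_c^\infty(I)$ and satisfies $\int|r_0|\le7\kappa$. Choose $S\in C_c^\infty(I)$ with $S\ge|r_0|$ and $\int S\le8\kappa$. Let $r_+$ be the positive part of the first term plus $r_0+S$, and let $r_-$ be its negative part plus $S$. Then $\int r_+=\kappa\ell+O(\kappa)$ and $\int r_-=\ell+O(\kappa)$, and we take $\ell$ large.
\end{proof}

\subsection{The two-dimensional example}
We build $P$ in four steps. Two noisy layers create the gap $\rho(\kappa^2)$. Two noiseless layers of tiny height enforce the first-order equation. Layers of huge height and tiny mass enforce the higher-order equations. Finally, an atom forces $a$ to be near $1$. The last three steps add arbitrarily little to $\calE(1,1)$.

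\begin{proof}[Proof of Proposition \ref{prop:planar}]
\textbf{Step 1: the gap.} Take $\mu,\nu,r_\pm$ from Lemma \ref{lem:first}, and put $M_\pm=\int r_\pm$ and $r=r_+-r_-$. Let $\omega=(\kappa^2-1)/(\kappa^2+1)$. For large $N$, set $e=\kappa N/\omega$ and take the layers
\[
\Big(N,\ \frac{r_+}{Ne},\ \sigma+e\Big)\qquad\text{and}\qquad\Big(-\kappa N,\ \frac{r_-}{\kappa Ne},\ \sigma+e\Big).
\]
At the weights $(1,0)$ every residual is $-e$, so $\calE(1,0)=(\kappa M_++M_-)/\omega$. At $(1,1)$ the residuals on the two layers are
\[
\sigma(x+N)-\sigma(x)-e=-(1-\omega)e+O(\kappa),\qquad\sigma(x-\kappa N)-\sigma(x)-e=-(1+\omega)e+O(\kappa),
\]
uniformly over $x\in I$. Hence
\[
\lim_{N\to\infty}\frac{\calE(1,0)}{\calE(1,1)}=\frac{\kappa M_++M_-}{\kappa M_+(1-\omega)^2+M_-(1+\omega)^2}.
\]
We have $1-\omega=2/(\kappa^2+1)$ and $1+\omega=2\kappa^2/(\kappa^2+1)$. So when $M_+/M_-=\kappa$, the right side equals $(\kappa^2+1)^2/(4\kappa^2)=\rho(\kappa^2)$. We can therefore fix the functions of Lemma \ref{lem:first}, and then $N$, so that
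\begin{equation}\label{eq:gap}
\calE(1,0)>(\rho(\kappa^2)-\delta)\,\calE(1,1).
\end{equation}
Adding mass cannot decrease $\calE(1,0)$. So \eqref{eq:gap} survives any addition that increases $\calE(1,1)$ by little enough.

\textbf{Step 2: first order.} So far $\mu_1=r/e$ and $\nu_1-\sigma\mu_1=r$. Write $\mu-r/e=f_+-f_-$ with nonnegative $f_\pm\in C_c^\infty(I)$. For small $\zeta>0$, add the layers
\[
(\zeta,\ f_+/\zeta,\ \sigma)\qquad\text{and}\qquad(-\zeta,\ f_-/\zeta,\ \sigma).
\]
They add $f_+-f_-$ to $\mu_1$ and nothing to $\nu_1-\sigma\mu_1$. So now $\mu_1=\mu$ and $\nu_1=\nu$. Their residuals at $(1,1)$ are at most $\kappa\zeta$ in absolute value, so they add at most $\kappa^2\zeta\int(f_++f_-)$ to $\calE(1,1)$. Fix $\zeta$ small enough to preserve \eqref{eq:gap}.

\textbf{Step 3: higher orders.} Let $\bar\mu_j,\bar\nu_j\in C_c^\infty(I)$ be the functions $\mu_j,\nu_j$ of the four layers built so far. Fix two smooth functions $f_0,\vartheta:(0,\infty)\to[0,1]$. We take $f_0$ nonincreasing, equal to $1$ on $(0,\frac32]$ and to $0$ on $[\frac74,\infty)$. We take $\vartheta$ equal to $0$ on $(0,\frac1{2R_0}]$ and to $1$ on $[\frac1{R_0},\infty)$.

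For $Z\ge1$, add $2m$ layers at the heights $\pm Z,\pm2Z,\dots,\pm mZ$, each with density $Z^{-3}\vartheta f_0$. They add $Z^{j-3}c_j\vartheta f_0$ to $\mu_j$, where $c_j=\sum_{i=1}^m(i^j+(-i)^j)$. To choose their labels, define the smooth functions
\[
G_j=Z^{3-j}(T_j\bar\mu_j-\bar\nu_j)+c_jT_jf_0,\qquad1\le j\le m.
\]
We have $G_1=0$, by Step 2 and because $c_1=0$. We claim that
\begin{equation}\label{eq:Gbound}
|G_j|\le CZf_0\qquad\text{on }[\tfrac1{2R_0},\infty),
\end{equation}
where $C$ denotes constants independent of $Z$. For $j\ge2$, the first term of $G_j$ is $O(Z)$ on this range. It vanishes for $x\ge\frac32$, and $f_0=1$ elsewhere. The second term vanishes for $x\ge2$. For $\frac1{2R_0}\le x\le2$, monotonicity gives $0\le T_jf_0(x)\le C\int_x^2f_0\le2Cf_0(x)$. This proves \eqref{eq:Gbound}.

The Vandermonde matrix $(i^j)_{i,j=1}^m$ is invertible. So there are smooth $g_1,\dots,g_m$ with $\sum_ii^jg_i=G_j$ for each $j$, and they also obey a bound of the form \eqref{eq:Gbound}. Give the layer at height $iZ$ the label $y_i=g_i/f_0$ where $\vartheta f_0>0$, and $0$ elsewhere. Give the layers of negative height the label $0$. Then $|y_i|\le CZ$, and the product of $y_i$ with the density is $Z^{-3}\vartheta g_i\in C_c^\infty(0,2)$. So these are valid layers.

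They add $Z^{j-3}\vartheta G_j$ to $\nu_j$. In particular, $\mu_1$ and $\nu_1$ are unchanged. Since $(T_jf)(x)$ depends only on the values of $f$ on $[x,\infty)$, we have on $[1/R_0,\infty)$
\[
\nu_j=\bar\nu_j+Z^{j-3}G_j=T_j\bar\mu_j+Z^{j-3}c_jT_jf_0=T_j\mu_j .
\]
Thus \eqref{eq:criterion} holds, and Lemma \ref{lem:flat} gives part (b). The new layers have mass $O(Z^{-3})$ and residuals $O(Z)$ at $(1,1)$, so they add $O(1/Z)$ to $\calE(1,1)$. Fix $Z$ large enough to preserve \eqref{eq:gap}.

\textbf{Step 4: pinning $a$.} Add an atom of mass $H$ at $(x,z,y)=(1,0,0)$. It adds $H\sigma(a)^2\ge H(a-1)^2$ to $\calE(a,s)$. This changes none of $q$, $\calR$, $\calE(1,0)$ and $\calE(1,1)$. The contribution of the layers to $\calE(a,0)$ is continuous and nonnegative, so $\inf_a\calE(a,0)\to\calE(1,0)$ as $H\to\infty$. For large $H$, part (a) follows from \eqref{eq:gap}.
\end{proof}

\subsection{Hiding the useful direction}
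\begin{proof}[Proof of Theorem \ref{thm:blackbox}]
Take $P$ from Proposition \ref{prop:planar} with $R_0=2R$ and $m=40k+1$. It does not depend on $d$. By part (b), both $\partial_s^j\calR(a,0)$ and $\partial_a\partial_s^j\calR(a,0)$ vanish for $a\le R_0$ and $j\le m$. Taylor's theorem gives a constant $C$ such that
\begin{equation}\label{eq:taylor}
|\calR(a,s)|+\norm{\nabla\calR(a,s)}\le C|s|^m\qquad\text{for }|a|\le R_0,\ |s|\le s_0/2 .
\end{equation}

For a unit vector $b\in\R^{d-1}$, consider the sum of two measures on $\R^d\times\R$.
\begin{itemize}
\item The first is the image of $P$ under $(x,z,y)\mapsto\big(2(x,zb),\,y\big)$.
\item The second has mass $4qR_0^2(d-2)$. Its input is $(0,g/R_0)$, with $g$ uniform on the unit sphere of $b^\perp\subset\R^{d-1}$, and its label is $\sigma(0)=-1$.
\end{itemize}
The total mass is $W=\Theta(d)$ and does not depend on $b$. Dividing by $W$ gives a distribution $\calD_b$, with risk $F_b$. Its inputs and labels are bounded by a constant $B$ independent of $d$ and $b$.

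For $\norm w\le R$, write $2w=(a,u)\in\R\times\R^{d-1}$ and $s=b^\top u$. On the second measure, the preactivation is $u^\top g/(2R_0)\le1/2$. This lies on the piece of $\sigma$ with slope $1$, so the residual is also $u^\top g/(2R_0)$. Since $\E(u^\top g)^2=(\norm u^2-s^2)/(d-2)$, we obtain
\begin{equation}\label{eq:embed}
2W F_b(w)=\calE(a,s)+q(\norm u^2-s^2)=\calE(a,0)+q\norm u^2+\calR(a,s).
\end{equation}
Taking $w=(1,b)/2$ shows that $\opt\le\calE(1,1)/(2W)$.

Let $F_0(w)=(\calE(a,0)+q\norm u^2)/(2W)$, which does not depend on $b$. Call a point $w$ of the ball \emph{uninformative} for $b$ if $|s|\le R_0d^{-1/40}$. For large $d$, the risk $F_b$ is differentiable at such points, with derivative $\nabla F_b$. Indeed, $|sz|<1$ on the support of $P$, so the examples at the kink have measure zero, except possibly for the atom, whose residual is then zero. The same argument applies to $F_0$. By \eqref{eq:taylor} and \eqref{eq:embed}, for large $d$ every uninformative point satisfies
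\[
|F_b(w)-F_0(w)|+\norm{\nabla F_b(w)-\nabla F_0(w)}\le CR_0^m\,d^{-m/40}\le d^{-k}.
\]
Define the oracle for $\calD_b$ to return $(F_0(w),\nabla F_0(w))$ at uninformative points, and the exact answer elsewhere. It has tolerance $d^{-k}$.

Fix the random seed of the method, and run it with the answers $(F_0,\nabla F_0)$ for at most $\exp(d^{0.9})$ queries. Its queries and output form a list of at most $\exp(d^{0.9})+1$ points that does not depend on $b$. If all of them are uninformative for $b$, then by induction the run against the oracle for $\calD_b$ is identical. Now draw $b$ uniformly from the unit sphere. The standard bound on spherical caps gives $\Pr(|b^\top u|>t\norm u)\le2e^{-(d-1)t^2/2}$ for fixed $u$ \citep[Lemma 2.2]{ball}. So the probability that some point on the list is not uninformative is at most
\[
2\big(\exp(d^{0.9})+1\big)\exp\big(-(d-1)d^{-1/20}/2\big)\le\exp(-d^{0.9})
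\]
for large $d$. Averaging over the seed, we find a fixed $b$ for which $\widehat w$ is uninformative with probability at least $1-\exp(-d^{0.9})$.

Finally, let $\Delta>0$ be the difference between the two sides of Proposition \ref{prop:planar}(a). For large $d$, we have $|\calR|\le\Delta/2$ at uninformative points. When $\widehat w$ is uninformative, \eqref{eq:embed} therefore gives
\[
F_b(\widehat w)\ge\frac{\inf_a\calE(a,0)-\Delta/2}{2W}\ge(\rho(\kappa^2)-\delta)\,\opt+\frac\Delta{4W}.
\]
Since $W=O(d)$, this proves the theorem.
\end{proof}

\section{Conclusion and remaining open problems}
For activations with slope ratio $\kappa$, the approximation ratio of gradient descent on the square loss is exactly $(\kappa+\kappa^{-1})^2/4$. No polynomial black-box method for this loss does better on a ball of constant radius, while removing $\sigma'$ from the update gives $(\kappa+1)^2/(4\kappa)$.

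Theorem \ref{thm:blackbox} leaves several questions open. Its oracle is inexact, and its bound $B$ on the data grows with $k$, $R$ and $1/\delta$. We do not know whether exact answers or queries of unbounded norm allow a smaller ratio. The theorem also does not cover gradients of individual examples, which reveal the direction of the input. No such lower bound can hold for methods that see the examples, but the ratio of stochastic gradient descent with large steps is still of interest. Finally, both of our lower bounds use activations with a kink, and Remark \ref{rem:bias} shows that the black-box ratio depends on more than $\kappa$. It would be interesting to determine it for smooth activations such as the sigmoid.

\end{document}
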